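# A Short Proof of Bootstrap Consistency for Volatility Parameters and Innovation Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem behind Heinemann's (2019) test for finite moments of GARCH processes: the fixed-design residual bootstrap reproduces the joint limit law of the quasi-maximum likelihood estimator and the residual moments. One expansion serves both the original and the bootstrap sample. It rests on the positivity of the nonlinear part of the criterion and bypasses the Hessian of the quasi-likelihood. As a result, the moment conditions on volatility ratios disappear, and those on the first and second derivatives fall from orders 12 and 6 to orders 2 and 1. We also correct the limiting covariance matrix.

## 1 Introduction

Whether a GARCH process has a finite moment of a given order depends on both its volatility parameters and the moments of its innovations (Ling and McAleer, 2002). A test therefore needs the joint law of two estimators. For GARCH models, Kulperger and Yu (2005) expand the empirical moments of the residuals, and Francq and Zakoïan (2022) base tests on their joint limit with the quasi-maximum likelihood (QML) estimator. Heinemann (2019) treats a general class of volatility models with the fixed-design residual bootstrap of Cavaliere et al. (2018) and Beutner et al. (2024). His main result, Theorem 2, is that this bootstrap is consistent for the joint law.

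The only proof we know has three layers. The expansion of the QML estimator comes from Francq and Zakoïan (2015). Its bootstrap counterpart comes from a chain of lemmas in Beutner et al. (2024), which includes convergence of the bootstrap Hessian. Heinemann then expands the residual moments twice, once for each sample. The Hessian and the remainders contain ratios of volatilities at different parameter values, and controlling these takes moment conditions of order twelve or more. Shimizu (2010) simplifies the analysis of a related bootstrap by using a single Newton–Raphson step, but that changes the estimator.

We replace all three layers by one expansion. For an innovation $z$, a change $g$ in the log-volatility lowers the quasi-log-likelihood by exactly

$$(1-z^2)\,g+z^2\psi(g),\qquad \psi(g)=\tfrac12(e^{-2g}-1)+g\ \ge 0. \tag{1.1}$$

The volatility ratio enters only through the nonnegative term. At the estimator we need only a lower bound for that term, so the ratio never has to be dominated. An upper bound is needed at just one explicit point, where all ratios are uniformly close to one. Comparing the two bounds gives the rate and the linear expansion together. The argument asks of the innovations only a weighted law of large numbers and a tight score, so it covers both samples. It imports no asymptotic result on QML estimation or on the bootstrap.

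Several ingredients are classical. Consistency follows Wald (1949). The comparison with the minimizer of a quadratic is as in Pollard (1984, Chapter VII) and van der Vaart (1998, Theorem 5.23). Kulperger and Yu (2005) already use the uniform smallness of $n^{-1/2}$-perturbations to expand residual moments. The scaling identities (A.9) are due to Francq and Zakoïan (see Beutner et al., 2024), and our check of Lindeberg's condition condenses Heinemann's.

Sections 2 and 3 set out the model, the estimators and their limit law. Section 4 states the bootstrap theorem, Section 5 applies it to the test, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

The returns follow

$$\epsilon_t=\sigma_t(\theta_0)\,\eta_t,\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta),\qquad t\in\mathbb Z, \tag{2.1}$$

where $\sigma:\mathbb R^\infty\times\Theta\to(0,\infty)$ is measurable and $\theta_0\in\Theta\subset\mathbb R^r$. Fix $m\in\mathbb N$ and put

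$$d=2m,\qquad h(x)=(x^2,x^4,\dots,x^{d})',\qquad \mu_k=\mathbb E[\eta_t^k],\qquad \mu=\mathbb E[h(\eta_t)].$$

The parameter of interest is $(\theta_0,\mu)$.

## 3 Estimation

Given $\epsilon_1,\dots,\epsilon_n$, let $\tilde\sigma_t(\theta)$ be $\sigma_t(\theta)$ with starting values in place of $\epsilon_0,\epsilon_{-1},\dots$. For $y=(y_1,\dots,y_n)$ define

$$\ell_n(\theta;y)=-\sum_{t=1}^n\left(\frac{y_t^2}{2\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t(\theta)\right).$$

Whatever $y$ is, $\tilde\sigma_t$ is computed from the observed returns. The QML estimator $\hat\theta_n$ is a measurable maximizer of $\ell_n(\cdot\,;\epsilon)$ over $\Theta$. The residuals and their moments are

$$\hat\eta_t=\frac{\epsilon_t}{\tilde\sigma_t(\hat\theta_n)},\qquad \hat\mu_{n,k}=\frac1n\sum_{t=1}^n\hat\eta_t^k,\qquad \hat\mu_n=\frac1n\sum_{t=1}^n h(\hat\eta_t).$$

We write

$$D_t(\theta)=\frac1{\sigma_t(\theta)}\frac{\partial\sigma_t(\theta)}{\partial\theta},\qquad H_t(\theta)=\frac1{\sigma_t(\theta)}\frac{\partial^2\sigma_t(\theta)}{\partial\theta\,\partial\theta'},$$

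and number the assumptions as in Heinemann (2019).

**Assumption 1.** (Compactness) $\Theta$ is compact.

**Assumption 2.** (Stationarity and ergodicity) The process $\{\epsilon_t\}$ in (2.1) is strictly stationary and ergodic.

**Assumption 3.** (Volatility process) The map $\sigma(x;\cdot)$ is continuous for each $x\in\mathbb R^\infty$. There are $\underline\omega,s>0$ such that $\sigma_t>\underline\omega$ on $\Theta$ almost surely (a.s.) and $\mathbb E[\sigma_t^s(\theta_0)]<\infty$. No $\theta\ne\theta_0$ satisfies $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s.

**Assumption 4.** (Initial conditions) The map $\sigma(x;\cdot)$ is twice continuously differentiable. For some $\rho\in(0,1)$ and some finite random variable $C_1$, the function $\tilde\sigma_t-\sigma_t$, its gradient and its Hessian have norm at most $C_1\rho^t$ on $\Theta$.

**Assumption 5.** (Innovation process) The $\eta_t$ are i.i.d. with a continuous distribution function, $\mu_2=1$ and $\mu_{2d}<\infty$. Each $\eta_t$ is independent of $\{\epsilon_u:u<t\}$.

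**Assumption 6.** (Interior) $\theta_0$ is an interior point of $\Theta$.

**Assumption 7.** (Non-degeneracy) If $v\in\mathbb R^r$ and $v'D_t(\theta_0)=0$ a.s., then $v=0$.

**Assumption 8.** (Moments) For some neighborhood $\mathscr V$ of $\theta_0$,

$$\mathbb E\sup_{\theta\in\mathscr V}\|D_t(\theta)\|^2<\infty,\qquad \mathbb E\sup_{\theta\in\mathscr V}\|H_t(\theta)\|<\infty.$$

**Assumption 9.** (Scaling stability) For each interior $\theta$ there is a differentiable curve $\lambda\mapsto\theta_\lambda\in\Theta$, defined near $\lambda=1$, with $\sigma(\cdot\,;\theta_\lambda)=\lambda\sigma(\cdot\,;\theta)$.

These conditions follow from those of Heinemann's Theorem 2. His Assumption 8 has exponents 12 and 6 in place of 2 and 1. It also requires integrable suprema of $(\sigma_t(\theta_0)/\sigma_t(\theta))^a$ for $a=-12$ and $a=\max\{2d,12\}$. His Assumption 9 is worded for all $\lambda>0$. A compact $\Theta$ cannot contain every rescaling, so we state the local form, which is the one his proof uses.

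Let $\Omega=\mathbb E[D_t(\theta_0)]$ and $J=\mathbb E[D_t(\theta_0)D_t(\theta_0)']$. The matrix $J$ is positive definite by Assumption 7. Further, let

$$\nu=(2\mu_2,4\mu_4,\dots,d\mu_d)',\qquad \xi=\operatorname{Cov}[h(\eta_t),\eta_t^2],\qquad \Upsilon=\operatorname{Var}[h(\eta_t)].$$

**Theorem 1.** *(Asymptotic distribution) Under Assumptions 1–9,*

$$\sqrt n\begin{pmatrix}\hat\theta_n-\theta_0\\ \hat\mu_n-\mu\end{pmatrix}\overset d\to N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\frac{\mu_4-1}4J^{-1}&\Gamma\\ \Gamma'&\Xi\end{pmatrix},$$

*where*

$$\Gamma=J^{-1}\Omega\left(\tfrac12\xi-\tfrac{\mu_4-1}4\nu\right)',\qquad \Xi=\tfrac{\mu_4-1}4\nu\nu'-\tfrac12(\xi\nu'+\nu\xi')+\Upsilon.$$

**Remark 1.** Heinemann (2019) prints $-J^{-1}\Omega\nu'$ for $\Gamma$ and a plus sign before the middle term of $\Xi$. That formula cannot hold. It gives $\hat\mu_{n,2}$ the asymptotic variance $4(\mu_4-1)>0$, whereas $\hat\mu_{n,2}=1$ with probability tending to one; see (A.9). His proof reaches the same product $M\Psi M'$ as ours, and the slip lies in multiplying it out. Throughout, $\Sigma$ denotes the corrected matrix.

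## 4 Bootstrap

Let $\bar\theta_n\in\Theta$ be an estimator computed from the data. The standard choice is $\bar\theta_n=\hat\theta_n$.

**Algorithm 1.** *(Fixed-design residual bootstrap)*

1. Draw $\eta_1^*,\dots,\eta_n^*$ independently and uniformly from $\hat\eta_1,\dots,\hat\eta_n$. Set $\epsilon_t^*=\tilde\sigma_t(\bar\theta_n)\eta_t^*$.
2. Let $\hat\theta_n^*$ be a measurable maximizer of $\ell_n(\cdot\,;\epsilon^*)$ over $\Theta$.
3. Set $\hat\eta_t^*=\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$ and $\hat\mu_n^*=n^{-1}\sum_{t=1}^n h(\hat\eta_t^*)$.

The symbols $\mathbb P^*$, $\mathbb E^*$ and $\overset{d^*}\to$ refer to the conditional law given the data.

**Theorem 2.** *(Bootstrap consistency) Let Assumptions 1–9 hold. If $\bar\theta_n=\hat\theta_n$, or more generally if $\bar\theta_n\overset p\to\theta_0$, then*

$$\sqrt n\begin{pmatrix}\hat\theta_n^*-\bar\theta_n\\ \hat\mu_n^*-\hat\mu_n\end{pmatrix}\overset{d^*}\to N(0,\Sigma)\quad\text{in probability.}$$

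With $\Sigma$ corrected, this contains Theorem 2 of Heinemann (2019), as well as the extension to other consistent estimators stated in his Remark 1.

## 5 Bootstrap Test for the Existence of Moments

Consider the GARCH$(p,q)$ model

$$\sigma_t^2(\theta)=\omega+\sum_{i=1}^q\alpha_i\epsilon_{t-i}^2+\sum_{j=1}^p\beta_j\sigma_{t-j}^2(\theta),$$

with $p,q\ge1$ and $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$. Let $A(\theta,\eta)$ be the following square matrix of order $p+q$. Row $q+1$ is $(\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)$, and row 1 is $\eta^2$ times that vector. Every other row $i$ has a one in column $i-1$ and zeros elsewhere.

The entries of the expected Kronecker power $\mathbb E[A(\theta,\eta_t)^{\otimes m}]$ are polynomials in $(\theta,\mu)$. Denote its spectral radius by $\tau(\theta,\mu)$. Then $\mathbb E[\epsilon_t^{2m}]<\infty$ if and only if $T=\tau(\theta_0,\mu)<1$ (Ling and McAleer, 2002). Heinemann's displays use the spectral norm, but the criterion concerns the radius, as his introduction says.

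His test of $T\le1$ uses $\hat T_n=\tau(\hat\theta_n,\hat\mu_n)$. Let $\hat\theta_n^c$ maximize $\ell_n(\cdot\,;\epsilon)$ over $\{\theta\in\Theta:\tau(\theta,\hat\mu_n)\le1\}$, and run Algorithm 1 with $\bar\theta_n=\hat\theta_n^c$. Put $\hat T_n^c=\tau(\hat\theta_n^c,\hat\mu_n)$ and $\hat T_n^*=\tau(\hat\theta_n^*,\hat\mu_n^*)$.

**Corollary 1.** *If Assumptions 1–9 hold and $T\le1$, then*

$$\sup_x\left|\mathbb P^*\big[\sqrt n(\hat T_n^*-\hat T_n^c)\le x\big]-\mathbb P\big[\sqrt n(\hat T_n-T)\le x\big]\right|\overset p\to0.$$

**Remark 2.** Heinemann's Corollary 2 also asserts that the bootstrap statistic is tight when $T>1$. In that case $\hat\theta_n^c$ is inconsistent, so the assertion lies outside Theorem 2, and we do not address it.

## 6 Concluding Remarks

The limit law of the estimators and the consistency of the bootstrap are two instances of one expansion. Identity (1.1) removes the need for convergence of the Hessian of the quasi-likelihood, and with it the conditions on volatility ratios. What remains specific to the bootstrap is one application of Chebyshev's inequality and one check of Lindeberg's condition.

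## A Auxiliary Results and Proofs

Sums and maxima run over $t=1,\dots,n$. The symbols $\overset p\to$, $o_p$ and $O_p$ refer to the joint law of the data and the bootstrap draws. By Markov's inequality and bounded convergence, $X_n=o_p(1)$ if and only if $\mathbb P^*[\|X_n\|>\varepsilon]\overset p\to0$ for all $\varepsilon>0$. We discard events whose probability tends to zero.

Besides the ergodic theorem, we use the fact that $n^{-1/2}\sum X_t\overset d\to N(0,\Psi)$ in each of the following cases.

- **(M)** The $X_t$ form a stationary ergodic martingale difference sequence with finite covariance matrix $\Psi$ (Billingsley, 1961, with the Cramér–Wold device).
- **(L)** For each $n$, the vectors $X_t=X_{nt}$ are independent and centered, $n^{-1}\sum\operatorname{Var}[X_t]\to\Psi$, and $n^{-1}\sum\mathbb E[\|X_t\|^2\mathbf 1\{\|X_t\|>\varepsilon\sqrt n\}]\to0$ for all $\varepsilon>0$ (van der Vaart, 1998, Proposition 2.27).

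Let $B_\delta$ be the closed ball of radius $\delta$ around $\theta_0$, and fix $B=B_{\delta_0}\subset\mathscr V\cap\Theta$. The function $L_t=\log\sigma_t$ has gradient $D_t$ and Hessian $G_t=H_t-D_tD_t'$. Put $U_t=\sup_B\|D_t\|$ and $V_t=\sup_B\|H_t\|$. A tilde marks the same objects built from $\tilde\sigma_t$.

The starting values are handled once and for all. Almost surely, as $t\to\infty$,

$$\begin{gathered}\sup_\Theta|\tilde L_t-L_t|=O(\rho^t),\\ \sup_B\big(\|\tilde D_t-D_t\|+\|\tilde D_t\tilde D_t'-D_tD_t'\|+\|\tilde G_t-G_t\|\big)=O(t\rho^t).\end{gathered} \tag{A.1}$$

Indeed, Assumptions 3 and 4 give $\tilde\sigma_t\ge\underline\omega/2$ for large $t$, and hence the first bound. The identity

$$\tilde\sigma_t(\tilde D_t-D_t)=\partial(\tilde\sigma_t-\sigma_t)/\partial\theta+(\sigma_t-\tilde\sigma_t)D_t$$

and its analogue for $H_t$ bound the second supremum by $O(\rho^t)(1+U_t^2+V_t)$. Finally, an integrable stationary sequence is $o(t)$ a.s., because its averages converge.

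Call a sequence $(w_t)_{t\ge1}$ of real functions of the data a *weight with mean* $\bar w$ if $w_t-w_t^\circ\to0$ a.s. for some integrable $w_t^\circ=w(\epsilon_{t-1},\epsilon_{t-2},\dots)$ with expectation $\bar w$. For every weight below, $w_t^\circ$ is obtained by deleting the tildes, and (A.1) gives the required convergence. By the ergodic theorem, any weight satisfies

$$\frac1n\sum w_t\to\bar w,\qquad \frac1n\sum|w_t|=O(1),\qquad \max|w_t|=o(n)\quad\text{a.s.} \tag{A.2}$$

In particular, $\tilde U_t^2$ is a weight, so $\max\tilde U_t=o(\sqrt n)$ a.s.

The next two lemmas hold under Assumptions 1–8. They concern arbitrary random variables $z_1,\dots,z_n$, possibly depending on $n$, such that

$$\frac1n\sum w_tz_t^k\overset p\to\bar w\mu_k\quad\text{for every weight and every }k\in\{0,2,\dots,d\}. \tag{A.3}$$

**Lemma 1.** *Let (A.3) hold, let $0\le\delta_n\overset p\to0$, and let $k\in\{0,2,\dots,d\}$.*

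*(i) Let $f_t$ be $\tilde D_t$, $\tilde D_t\tilde D_t'$ or $\tilde G_t$, and let $\bar f$ be $\Omega$, $J$ or $\mathbb E[G_t(\theta_0)]$ respectively. Then $n^{-1}\sum z_t^kf_t(\theta_{nt})\overset p\to\mu_k\bar f$, uniformly over $\theta_{n1},\dots,\theta_{nn}\in B_{\delta_n}$.*

*(ii) $n^{-1}\sum z_t^k\tilde U_t^2(1\wedge\delta_n\tilde U_t)\overset p\to0$.*

*Proof.* For fixed $\delta\le\delta_0$,

$$w_t(\delta)=\sup_{\theta\in B_\delta}\|f_t(\theta)-f_t(\theta_0)\|+\tilde U_t^2(1\wedge\delta\tilde U_t)$$

is a weight. It increases with $\delta$, and its mean tends to zero as $\delta\downarrow0$ by dominated convergence. Hence (A.3) gives $n^{-1}\sum z_t^kw_t(\delta_n)\overset p\to0$. It remains to apply (A.3) to the entries of $f_t(\theta_0)$. ∎

**Lemma 2.** *Let (A.3) hold, let $\bar\theta_n\overset p\to\theta_0$, and suppose that*

$$S_n=n^{-1/2}\sum\tilde D_t(\bar\theta_n)(z_t^2-1)=O_p(1).$$

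*Put $y_t=\tilde\sigma_t(\bar\theta_n)z_t$. Let $\check\theta_n$ maximize $\ell_n(\cdot\,;y)$ over $\Theta$, and set $\check z_t=y_t/\tilde\sigma_t(\check\theta_n)$. Then*

$$\begin{aligned}\sqrt n(\check\theta_n-\bar\theta_n)&=\tfrac12J^{-1}S_n+o_p(1),\\ n^{-1/2}\sum\big(h(\check z_t)-h(z_t)\big)&=-\tfrac12\nu\Omega'J^{-1}S_n+o_p(1).\end{aligned}$$

*Moreover, $\check z_t=z_t(1+o_p(1))$ uniformly in $t\le n$.*

*Proof.* Put $g_t(\theta)=\tilde L_t(\theta)-\tilde L_t(\bar\theta_n)$. The estimator minimizes $Q_n(\theta)=\ell_n(\bar\theta_n;y)-\ell_n(\theta;y)$, and

$$Q_n=\sum\left[\tfrac12z_t^2(e^{-2g_t}-1)+g_t\right]=\sum(1-z_t^2)g_t+\sum z_t^2\psi(g_t).$$

We have $\psi(x)>0$ for $x\ne0$, and $\psi(x)/x^2\to1$ as $x\to0$. The inequality $e^y\ge1+y+y^2/2+y^3/6$ gives $\psi(x)\ge x^2-|x|^3$. Together with $\psi\ge0$, this yields

$$\psi(x)\ge x^2-x^2(1\wedge|x|)\qquad\text{for all }x\in\mathbb R. \tag{A.4}$$

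*Step 1: consistency.* Fix $\theta_1\in\Theta\setminus\{\theta_0\}$. For an integer $j\ge1/\delta_0$, let

$$a_t=j\wedge\inf e^{-2(\tilde L_t(\theta)-\tilde L_t(\vartheta))},\qquad b_t=j\wedge\inf\big(\tilde L_t(\theta)-\tilde L_t(\vartheta)\big).$$

The infima run over $\theta\in\Theta$ with $\|\theta-\theta_1\|\le1/j$ and over $\vartheta\in B_{1/j}$.

Both sequences are weights. Indeed, $j\wedge e^{-2x}$ and $j\wedge x$ are Lipschitz in $x$, so (A.1) applies. Also,

$$0\le a_t^\circ\le j,\qquad \log\underline\omega-L_t(\theta_0)-U_t\le b_t^\circ\le j,$$

and the lower bound for $b_t^\circ$ is integrable by Assumptions 3 and 8.

As $j\to\infty$, monotone convergence and the identification condition in Assumption 3 give

$$\tfrac12(\bar a-1)+\bar b\ \uparrow\ \mathbb E\big[\psi\big(L_t(\theta_1)-L_t(\theta_0)\big)\big]\in(0,\infty].$$

Choose $j$ so that the left side is positive. When $\bar\theta_n\in B_{1/j}$, we have

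$$\inf_{\|\theta-\theta_1\|\le1/j}\frac{Q_n(\theta)}n\ge\frac1n\sum\left[\tfrac12z_t^2(a_t-1)+b_t\right],$$

and the right side has a positive limit by (A.3). Finitely many such neighborhoods cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$. Thus for each $\varepsilon>0$ there is $c>0$ with

$$\mathbb P\Big[\inf_{\|\theta-\theta_0\|\ge\varepsilon}Q_n(\theta)\ge cn\Big]\to1. \tag{A.5}$$

Since $Q_n(\check\theta_n)\le Q_n(\bar\theta_n)=0$, it follows that $\check\theta_n\overset p\to\theta_0$.

*Step 2: the estimator.* Consider any random sequence $\theta_n=\bar\theta_n+u_n/\sqrt n\overset p\to\theta_0$. Write $g_t=g_t(\theta_n)$ and $\delta_n=\|\theta_n-\theta_0\|+\|\bar\theta_n-\theta_0\|$. Taylor's theorem gives points $\theta_{nt},\vartheta_{nt}\in B_{\delta_n}$ with

$$g_t=\frac{\tilde D_t(\theta_{nt})'u_n}{\sqrt n}=\frac{\tilde D_t(\bar\theta_n)'u_n}{\sqrt n}+\frac{u_n'\tilde G_t(\vartheta_{nt})u_n}{2n}. \tag{A.6}$$

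By Lemma 1(i) and $\mu_0=\mu_2=1$,

$$\sum(1-z_t^2)g_t=-S_n'u_n+o_p(1)\|u_n\|^2,\qquad \sum z_t^2g_t^2=u_n'Ju_n+o_p(1)\|u_n\|^2.$$

Since $|g_t|\le\tilde U_t\|u_n\|/\sqrt n\le\delta_n\tilde U_t$, Lemma 1(ii) gives $\sum z_t^2g_t^2(1\wedge|g_t|)=o_p(1)\|u_n\|^2$. Hence (A.4) implies

$$Q_n(\theta_n)\ge-S_n'u_n+u_n'Ju_n-o_p(1)\|u_n\|^2. \tag{A.7}$$

If $u_n=O_p(1)$, then $\max|g_t|\overset p\to0$, because $\max\tilde U_t=o(\sqrt n)$. In that case $\psi(g_t)=g_t^2(1+o_p(1))$ uniformly in $t$, so

$$Q_n(\theta_n)=-S_n'u_n+u_n'Ju_n+o_p(1). \tag{A.8}$$

Now let $u_n=\sqrt n(\check\theta_n-\bar\theta_n)$ and $v_n=\frac12J^{-1}S_n=O_p(1)$. In the inequality $Q_n(\check\theta_n)\le Q_n(\bar\theta_n+v_n/\sqrt n)$, use (A.7) on the left and (A.8) on the right. Completing the square gives

$$(u_n-v_n)'J(u_n-v_n)\le o_p(1)\big(1+\|u_n\|^2\big)\le o_p(1)\big(1+\|u_n-v_n\|^2\big).$$

As $J$ is positive definite, $u_n-v_n=o_p(1)$. This is the first expansion.

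*Step 3: the moments.* We have $\check z_t=z_te^{-g_t}$ with $g_t=g_t(\check\theta_n)$. Since $u_n=O_p(1)$, we have $\max|g_t|\overset p\to0$, which proves the last claim. It also gives $e^{-kg_t}-1=-kg_t+O_p(1)g_t^2$ uniformly in $t$. By (A.6) and Lemma 1(i), for $k=2,4,\dots,d$,

$$\frac1{\sqrt n}\sum(\check z_t^k-z_t^k)=-\frac k{\sqrt n}\sum z_t^kg_t+\frac{O_p(1)}{\sqrt n}\sum z_t^kg_t^2=-k\mu_k\Omega'u_n+o_p(1).$$

This is the second expansion. ∎

For both theorems, define

$$M=\begin{pmatrix}\frac12J^{-1}&0\\-\frac12\nu\Omega'J^{-1}&I_m\end{pmatrix},\qquad \Psi=\begin{pmatrix}(\mu_4-1)J&\Omega\xi'\\ \xi\Omega'&\Upsilon\end{pmatrix}.$$

*Proof of Theorem 1.* Take $\bar\theta_n=\theta_0$ and $z_t=\epsilon_t/\tilde\sigma_t(\theta_0)$. By (A.1), $z_t=\eta_t(1+O(\rho^t))$ a.s. For any weight, as $t\to\infty$,

$$w_tz_t^k=w_t^\circ\eta_t^k+o(1)(1+|w_t^\circ|)\eta_t^k\quad\text{a.s.}$$

The variable $\eta_t$ is a function of $\epsilon_t,\epsilon_{t-1},\dots$ and is independent of $w_t^\circ$. The ergodic theorem therefore gives (A.3).

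Next, (A.1) shows that corresponding summands in

$$W_n=\frac1{\sqrt n}\sum\begin{pmatrix}\tilde D_t(\theta_0)(z_t^2-1)\\h(z_t)-\mu\end{pmatrix}\quad\text{and}\quad\frac1{\sqrt n}\sum\begin{pmatrix}D_t(\theta_0)(\eta_t^2-1)\\h(\eta_t)-\mu\end{pmatrix}$$

differ by $O(t^2\rho^t)$ a.s., which is summable. Applying (M) to the second sum gives $W_n\overset d\to N(0,\Psi)$. In particular, $S_n=O_p(1)$. By Lemma 2, the vector in Theorem 1 equals $MW_n+o_p(1)$, so its limit law is $N(0,M\Psi M')$.

Finally, Assumption 9 yields

$$\Omega'J^{-1}D_t(\theta_0)=1\ \text{ a.s.},\qquad \hat\mu_{n,2}=1\ \text{ whenever }\hat\theta_n\text{ is interior}. \tag{A.9}$$

For the first identity, take the curve belonging to $\theta_0$. By Assumption 3 it passes through $\theta_0$ at $\lambda=1$; let $\dot\theta$ be its derivative there. Differentiating $L_t(\theta_\lambda)=\log\lambda+L_t(\theta_0)$ gives $D_t(\theta_0)'\dot\theta=1$. Hence $J\dot\theta=\Omega$, and the identity follows.

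For the second, take the curve belonging to $\hat\theta_n$. Along it, $-\ell_n/n$ equals $\hat\mu_{n,2}/(2\lambda^2)+\log\lambda$ plus a constant. This is minimal at $\lambda=1$, which forces $\hat\mu_{n,2}=1$.

The first identity implies $\Omega'J^{-1}\Omega=1$, and block multiplication now gives $M\Psi M'=\Sigma$. ∎

*Proof of Theorem 2.* The last claim of Lemma 2, applied to the original sample, shows that $\hat\eta_t=\eta_t(1+O(\rho^t))(1+o_p(1))$ uniformly in $t\le n$. Put $Y_t=1+\eta_t^d$, which is square integrable. It follows that, for some $R_n=O_p(1)$ depending only on the data,

$$\hat\mu_{n,k}\overset p\to\mu_k\quad(k=2,4,\dots,2d),\qquad \|h(\hat\eta_t)-\hat\mu_n\|\le R_nY_t\quad(t\le n). \tag{A.10}$$

Take $z_t=\eta_t^*$. By (A.2) and (A.10), the average in (A.3) has conditional mean $\hat\mu_{n,k}\,n^{-1}\sum w_t\overset p\to\mu_k\bar w$. Its conditional variance is at most

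$$\hat\mu_{n,2k}\cdot\frac{\max|w_t|}n\cdot\frac1n\sum|w_t|\overset p\to0.$$

Chebyshev's inequality gives (A.3).

We may assume that $\bar\theta_n\in B$ and, by (A.9), that $\hat\mu_{n,2}=1$. Given the data, the vectors

$$X_t=\begin{pmatrix}\tilde D_t(\bar\theta_n)(\eta_t^{*2}-1)\\h(\eta_t^*)-\hat\mu_n\end{pmatrix}$$

are then independent and centered. Their average conditional covariance matrix tends to $\Psi$ in probability, by (A.10) and Lemma 1(i) with $k=0$.

Since $\eta_t^{*2}-1$ is the first entry of $h(\eta_t^*)-\hat\mu_n$, we have $\|X_t\|\le(1+\tilde U_t)R_nY_i$ when the $t$-th draw is $\hat\eta_i$. Put $\kappa_n=R_n\max(1+\tilde U_t)/\sqrt n=o_p(1)$. Then

$$\frac1n\sum\mathbb E^*\big[\|X_t\|^2\mathbf 1\{\|X_t\|>\varepsilon\sqrt n\}\big]\le R_n^2\cdot\frac1n\sum(1+\tilde U_t)^2\cdot\frac1n\sum_{i=1}^nY_i^2\mathbf 1\{\kappa_nY_i>\varepsilon\}.$$

The first two factors are $O_p(1)$. For each fixed $K$, with probability tending to one, the third is at most $n^{-1}\sum_iY_i^2\mathbf 1\{Y_i>K\}$. This average converges to $\mathbb E[Y_1^2\mathbf 1\{Y_1>K\}]$, which vanishes as $K\to\infty$. Hence the product is $o_p(1)$.

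Every subsequence therefore has a further subsequence along which the conditions of (L) hold a.s., since it suffices to consider rational $\varepsilon$. Thus

$$W_n^*=n^{-1/2}\sum X_t\overset{d^*}\to N(0,\Psi)\quad\text{in probability.}$$

In particular, $S_n=O_p(1)$. By Lemma 2, the vector in Theorem 2 equals $MW_n^*+o_p(1)$, and $M\Psi M'=\Sigma$. ∎

*Proof of Corollary 1.* All coefficients in $\theta_0$ are positive by Assumption 6. The nonnegative matrix $A(\theta_0,1)$ is therefore irreducible with a positive diagonal entry, so one of its powers is entrywise positive. The same holds for $A(\theta_0,1)^{\otimes m}$, and for $\mathbb E[A(\theta_0,\eta_t)^{\otimes m}]$, which has the same zero pattern.

By the Perron–Frobenius theorem, $T$ is a simple, strictly dominant eigenvalue with positive left and right eigenvectors. Hence $\tau$ is continuously differentiable near $(\theta_0,\mu)$. Also $\partial\tau/\partial\alpha_1>0$ at that point, because the corresponding derivative of the matrix is nonnegative and nonzero.

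Obtain $\theta_n$ from $\theta_0$ by lowering $\alpha_1$ by $K\|\hat\mu_n-\mu\|=O_p(n^{-1/2})$. For a large constant $K$, we have $\tau(\theta_n,\hat\mu_n)\le T\le1$ with probability tending to one. In the original sample, (A.8) then gives $Q_n(\hat\theta_n^c)\le Q_n(\theta_n)=O_p(1)$. By (A.5), $\hat\theta_n^c\overset p\to\theta_0$.

Theorems 1 and 2 and the delta method now give both statistics the same centered normal limit. Let $\tau_\theta$ and $\tau_\mu$ be the gradients of $\tau$ at $(\theta_0,\mu)$. By (A.9), the limiting variance is the second moment of

$$\tfrac12\tau_\theta'J^{-1}D_t(\theta_0)(\eta_t^2-1)+\tau_\mu'\big(h(\eta_t)-\mu-\tfrac12\nu(\eta_t^2-1)\big).$$

Given the past, this is a polynomial in $\eta_t$. If $\tau_\mu$ has a nonzero entry beyond the first, its degree is at least four. Otherwise the second term vanishes, and the first has a nonzero coefficient with positive probability by Assumption 7. Since $\eta_t$ has no atoms, the variance is positive in both cases. The limiting distribution function is thus continuous, so the convergence is uniform by Pólya's theorem. ∎
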